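# A SHORT PROOF OF CHANGE POINT LOCALIZATION WITH A LEARNED QUADRATIC CONTRAST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A low-rank change in the degree-two coefficients of a high-dimensional density can be located by learning a quadratic contrast on half of the data and fitting a scalar step on the other half. Anonymous (2026) proved that, given enough pilot signal, this procedure recovers the number of changes and locates each with an error bound free of the dimension. We give a simpler proof for the same estimator, threshold, and error bound. One two-sided score inequality handles both detection and direction learning, and disjointness of the selected intervals gives their number. The scalar fit needs no separate sample-size assumption, because a window too short for estimating the two means already locates the change. Matrix Bernstein and Ville's inequality are the only concentration results quoted. The argument removes one hypothesis, weakens two others, and raises the guaranteed retained signal from one half to three quarters of the jump.

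## 1 INTRODUCTION

Many weak interactions can change at once without a visible effect on any single variable. If the changes form a low-rank matrix, one quadratic function of the observations can collect them into a scalar mean shift. That function is unknown, as are the number and positions of the changes.

Anonymous (2026), called the source paper below, estimates all three by sample splitting. A pilot sample selects short windows and learns a contrast for each. An evaluation sample then fits a step inside each window, using two flanking blocks, the anchors, to estimate its levels. The main result of that paper, Theorem 3.3, guarantees the correct count, retention of half of each jump, and an explicit localization error.

The original proof computes the population CUSUM piecewise and proves separate perturbation bounds for scores and directions. It carries a boundary-distance invariant through the recursive selection. It also assumes a minimum anchor length and obtains scalar tails from the Hanson–Wright inequality. We prove the full theorem without these steps, using three observations:

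- The population CUSUM is its peak value times a correlation. This gives one two-sided inequality for the scan score, from which detection and signal retention both follow.
- The selected intervals are disjoint and each covers a change. Each change lies in a short interval above threshold, which must meet a selected interval that is no longer. This determines the count without induction.
- Each anchor is as long as the search window. A window shorter than the target error needs no analysis, and a longer one has anchors that are long enough.

An elementary moment comparison replaces Hanson–Wright and makes the scalar constants explicit.

### 1.1 Relation to projection and multiscale arguments

The model, estimator, and target theorem belong to the source paper, whose proof is the only earlier one we know. We keep three of its ingredients and prove them again: the application of matrix Bernstein, the transfer of moments to a bounded density, and the exponential supermartingale for scalar averages. Learned projections appear earlier in Wang & Samworth (2018) and Wang et al. (2021). Luo et al. (2026) study a related estimator for moment tensors, with an operator-norm signal and an asymptotic refinement rate.

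The selection rule combines seeded intervals (Kovács et al., 2023) with narrowest-over-threshold selection (Baranowski et al., 2019). The latter paper also treats the CUSUM as an inner product with a unit vector. We write the rule in terms of disjointness, as Luo et al. (2026) do. Our counting argument is the greedy step of the Vitali covering lemma. Its closest change point precedents are Theorem 1 of Pilliat et al. (2020), for a rule that merges intervals, and the pruning argument of Verzelen et al. (2020). The moment comparison is due to Bonami (1970); see also O'Donnell (2014, Chapter 9). The total variation argument for mixing data is standard (Yu, 1994).

## 2 THE MODEL AND THE ESTIMATOR

This section restates the setting and procedure of the source paper in the form used by the proof.

### 2.1 Encode the change as a matrix jump

Let $\mu$ be the uniform probability measure on $[-1,1]^d$, and let $0=\eta_0<\dots<\eta_{K+1}=n$ with $K\ge1$. When $\eta_k<i\le\eta_{k+1}$, the observation $X_i$ has density $f_k\le L$ with respect to $\mu$. The observations are independent except in Section 3.4.

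The functions $1$, $\sqrt3x_j$, $\sqrt5(3x_j^2-1)/2$, and $3x_ix_j$ for $i<j$ are orthonormal in $L^2(\mu)$. Arrange them in a symmetric matrix $H(x)$ of order $p=d+1$, dividing the off-diagonal entries by $\sqrt2$:

$$
H_{00}=1,\qquad H_{jj}=\frac{\sqrt5\,(3x_j^2-1)}2,\qquad H_{0j}=\frac{\sqrt3\,x_j}{\sqrt2},\qquad H_{ij}=\frac{3x_ix_j}{\sqrt2}\quad(1\le i<j\le d).
\tag{1}
$$

The jumps $D_k=\mathbb E_{f_k}H-\mathbb E_{f_{k-1}}H$ are assumed to have rank at most $r$ and size $\kappa_k=\|D_k\|_{\mathrm F}>0$. Put $\kappa=\min_k\kappa_k$. A symmetric matrix $V$ defines the contrast $g_V(x)=\langle H(x),V\rangle$, where the inner product is the Frobenius one.

### 2.2 Select windows and directions from the pilot

For $1\le j\le T=\lfloor n/2\rfloor$, the pilot observations are $X_{2j-1}$ and the evaluation observations are $X_{2j}$. Their changes occur at $b_k=\lceil\eta_k/2\rceil$ and $b_k'=\lfloor\eta_k/2\rfloor$, respectively. Set $b_0=b_0'=0$, $b_{K+1}=b_{K+1}'=T$, and $\Delta_U=\min_{0\le k\le K}(b_{k+1}-b_k)$. An integer interval $I=(s,e]$ *covers* $b_k$ if $s<b_k<e$. An integer $t$ is *central* in $I$ if its distance from each endpoint is at least $(e-s)/4$ and $s<t<e$.

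Centering the step $\mathbf 1\{j>t\}$ on $I$ gives a vector of length $a_I(t)$. Its normalization $w^t$ supplies the weights of the usual CUSUM:

$$
a_I(t)=\sqrt{\frac{(t-s)(e-t)}{e-s}},\qquad
w_j^t=\frac{\mathbf 1\{j>t\}-\frac{e-t}{e-s}}{a_I(t)},\qquad
\widehat A_I(t)=\sum_{j\in I}w_j^tH(X_{2j-1}).
\tag{2}
$$

Let $\mathcal V$ consist of the symmetric matrices with rank at most $r$ and Frobenius norm one. Define the score

$$
S_I=\max_{t\text{ central in }I}\ \max_{V\in\mathcal V}\ \langle\widehat A_I(t),V\rangle,
\tag{3}
$$

and let $\widehat V_I$ be a maximizing $V$. For symmetric $A$, let $A_{(r)}$ keep the $r$ eigenvalues largest in absolute value. Von Neumann's trace inequality for ordered singular values, $\langle A,V\rangle\le\sum_i\sigma_i(A)\sigma_i(V)$, and Cauchy–Schwarz give

$$
|\langle A,V\rangle|\le\|A_{(r)}\|_{\mathrm F}\le\sqrt r\,\|A\|_{\mathrm{op}}\qquad(V\in\mathcal V).
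\tag{4}
$$

For $A\ne0$, the first bound is attained at $V=A_{(r)}/\|A_{(r)}\|_{\mathrm F}$. Thus (3) gives the rank-truncated score and direction of the source paper.

Fix $m\in4\mathbb N$. The *seeded intervals* are the intervals $(ih/2,\,ih/2+h]\subseteq(0,T]$, with $i$ an integer and $h\in\{m,2m,4m,\dots\}$. A seeded interval is *active* if $S_I>\tau$. The procedure repeatedly selects a shortest active interval disjoint from all earlier selections, until none remains. This is the same as deleting each selection and searching the remaining components.

The *expansion* of $(s,s+h]$ is $J=(s-h,s+2h]$. The direction attached to a selected interval is $\widehat V_J$. All ties are broken by fixed measurable rules. If an expansion leaves $(0,T]$, the output may be defined arbitrarily.

### 2.3 Fit the location on the evaluation sample

For a selected interval $(s,s+h]$, put $Y_j=g_{\widehat V_J}(X_{2j})$ for $j\in J$. Let $\widehat\mu_L$ and $\widehat\mu_R$ be the averages of $Y_j$ over the anchors $(s-h,s]$ and $(s+h,s+2h]$. Let $\widehat b$ be the smallest minimizer of

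$$
Q(t)=\sum_{j=s+1}^{t}(Y_j-\widehat\mu_L)^2+\sum_{j=t+1}^{s+h}(Y_j-\widehat\mu_R)^2,\qquad s\le t\le s+h.
\tag{5}
$$

The reported location $\widetilde\eta$ is $2\widehat b+1$, clipped to $[0,n]$. Numbering the selected intervals from left to right gives outputs $\widehat V_k$, $\widehat b_k$, and $\widetilde\eta_k$.

## 3 FROM NOISE BOUNDS TO LOCALIZATION ERROR

Each stage needs one noise bound and one lemma. We state these first and then give the theorem. Appendices A–C contain all proofs, and none uses a result of the source paper.

### 3.1 Noise bounds for the two stages

Let $\mathcal G$ be the set of pairs $(I,t)$ in which $t$ is central in $I$, and $I\subseteq(0,T]$ is a seeded interval or the expansion of one. Let $w_{\mathcal G}$ be the largest weight $|w_j^t|$ over this set. For $\delta_1\in(0,1)$, define

$$
\ell=\log\frac{2p|\mathcal G|}{\delta_1},\qquad
\lambda=\sqrt{L(d+2)\ell}+4d\,w_{\mathcal G}\,\ell,\qquad
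\varepsilon=\sqrt r\,\lambda.
\tag{6}
$$

This $\lambda$ is exactly the source paper's radius $\lambda_{\mathrm{iid}}(\delta_1)$ on the augmented pilot grid.

**Proposition 3.1** (Matrix noise). *The following event has probability at least $1-\delta_1$:*

$$
\mathcal E=\Big\{\big|\langle\widehat A_I(t)-\mathbb E\widehat A_I(t),V\rangle\big|\le\varepsilon\ \text{ for all }(I,t)\in\mathcal G,\ V\in\mathcal V\Big\}.
$$

**Proposition 3.2** (Scalar noise). *Let $X$ have density $f\le L$, let $V$ be symmetric with $\|V\|_{\mathrm F}=1$, and put $\xi=g_V(X)-\mathbb Eg_V(X)$. With $\nu^2=72L$ and $B=6$,*

$$
\mathbb E\exp(u\xi)\le\exp\Big(\frac{\nu^2u^2}{2(1-B|u|)}\Big),\qquad|u|<1/B.
\tag{7}
$$

From now on, $(\nu^2,B)$ may be any positive pair for which (7) holds for all segments and all such $V$. In particular, it may be the pair used in the source paper. Write $t_x=\nu^2/x^2+B/x$.

### 3.2 Isolation and retained signal

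We use the following threshold and conditions:

$$
\tau=6\sqrt r\,\lambda,\qquad m\le\Delta_U/2,\qquad\Delta_U\kappa^2\ge1046\,r\lambda^2.
\tag{8}
$$

**Lemma 3.3** (Pilot stage). *Assume (8). On $\mathcal E$, exactly $K$ intervals are selected. The $k$th one, written $(s,s+h]$, satisfies*

$$
b_{k-1}<s-h,\qquad s<b_k<s+h,\qquad s+2h<b_{k+1},
\tag{9}
$$

*and its direction satisfies $\langle D_k,\widehat V_k\rangle\ge3\kappa_k/4$.*

The proof, in Appendix B, is deterministic.

### 3.3 Localization under independence

The next lemma places no condition on the anchor length $h$.

**Lemma 3.4** (Scalar stage). *Fix integers $h\ge1$ and $s\le b\le s+h$. Let $Y_j$, $s-h<j\le s+2h$, be independent, with a mean that is constant apart from an upward jump $\gamma>0$ after index $b$. Suppose each $Y_j-\mathbb EY_j$ satisfies (7). For every integer $R\ge1$, the minimizer of (5) obeys*

$$
\mathbb P\{|\widehat b-b|>R\}\le2\rho+3\rho^2,\qquad\rho=\exp\Big(-\frac{R}{2t_{\gamma/4}}\Big).
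$$

Conditioning on the pilot joins the two lemmas.

**Theorem 3.5** (Localization). *Let $\delta_1,\delta_2\in(0,1)$ and assume (8). With probability at least $1-\delta_1-\delta_2$, the procedure reports exactly $K$ locations and, for every $k$,*

$$
\langle D_k,\widehat V_k\rangle\ge\frac34\kappa_k,\qquad
|\widehat b_k-b_k'|\le R_k:=\Big\lceil64\,t_{\kappa_k}\log\frac{4K}{\delta_2}\Big\rceil,\qquad
|\widetilde\eta_k-\eta_k|\le2R_k+1.
$$

Taking $\delta_1=\delta_2=\delta/2$ gives

$$
|\widetilde\eta_k-\eta_k|\le2\lceil64\,t_{\kappa_k}\log(8K/\delta)\rceil+1
$$

with probability at least $1-\delta$. This is the bound in Theorem 3.3 of the source paper, and general $\delta_1,\delta_2$ give its Theorem E.3. The hypotheses there imply (8):

| | Source paper | Theorem 3.5 |
|---|---|---|
| Minimum scale | $m\le\Delta_U/8$ | $m\le\Delta_U/2$ |
| Signal ratio $\Delta_U\kappa^2/(r\lambda^2)$ | $>6272$ | $\ge1046$ |
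| Anchor length | $m\ge512\,t_\kappa\log(16K/\delta)$ | no condition |
| Retained jump | $\kappa_k/2$ | $3\kappa_k/4$ |

### 3.4 Temporal dependence

The refinement result for mixing data, Theorem E.5 of the source paper, also follows. Let $\beta(h)$ be the absolute regularity coefficient: the supremum over $j$ of the total variation distance between the joint law of $(X_i)_{i\le j}$ and $(X_i)_{i\ge j+h}$ and the product of their laws. The centered features have the same coefficient, because the first row of $H(X_i)$ determines $X_i$.

**Corollary 3.6** (Spaced observations). *Replace independence by $\beta(h)\le\exp(-c_\beta(h-1))$, where $c_\beta>0$. For $\delta\in(0,1)$, put $g=1+\lceil c_\beta^{-1}\log(4n/\delta)\rceil$. Run the procedure on $X_1,X_{1+g},X_{1+2g},\dots$ with $\delta_1=\delta/4$, and assume (8) for this retained sequence. Let $\widetilde\eta_k$ be $1+2g\widehat b_k$, clipped to $[0,n]$. With probability at least $1-\delta$, there are exactly $K$ estimates and, for every $k$,*

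$$
|\widetilde\eta_k-\eta_k|\le2g\lceil64\,t_{\kappa_k}\log(8K/\delta)\rceil+g.
$$

## 4 DISCUSSION AND CONCLUSION

The proof is short because it estimates only what the final fit uses. That fit ignores the split at which the pilot score is largest, so the shape of the population CUSUM is not needed. It uses the set of selected windows, so the intermediate components of the recursion need not be tracked. It needs accurate anchors only when the window is longer than the claimed error.

Removing the anchor condition means that $m$ no longer has a separate lower bound involving the unknown $\kappa$ and $K$. A small $m$ still has a cost, since it increases $w_{\mathcal G}$ and hence $\lambda$. The source paper's preliminary location bound, dependent matrix radii, and lower bound are separate results. The localization theorem does not need them, and we have not revisited them.

## REFERENCES

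Anonymous. Learning scalar quadratic contrasts for high-dimensional change point localization. Submission to ICLR 2027, 2026.

R. Baranowski, Y. Chen, and P. Fryzlewicz. Narrowest-over-threshold detection of multiple change points and change-point-like features. *Journal of the Royal Statistical Society Series B*, 81(3):649–672, 2019.

A. Bonami. Étude des coefficients de Fourier des fonctions de $L^p(G)$. *Annales de l'Institut Fourier*, 20(2):335–402, 1970.

S. Kovács, P. Bühlmann, H. Li, and A. Munk. Seeded binary segmentation: a general methodology for fast and optimal changepoint detection. *Biometrika*, 110(1):249–256, 2023.

X. Luo, C. Xu, H. Xu, C. M. Madrid Padilla, and D. Wang. Optimal detection of general moment changes: Simultaneous mean and covariance change detection and beyond. arXiv:2609.36594, 2026.

R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

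E. Pilliat, A. Carpentier, and N. Verzelen. Optimal multiple change-point detection for high-dimensional data. arXiv:2011.07818, 2020.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

N. Verzelen, M. Fromont, M. Lerasle, and P. Reynaud-Bouret. Optimal change-point detection and localization. arXiv:2010.11470, 2020.

J. Ville. *Étude critique de la notion de collectif*. Gauthier-Villars, 1939.

D. Wang, Y. Yu, and A. Rinaldo. Optimal covariance change point localization in high dimensions. *Bernoulli*, 27(1):554–575, 2021.

T. Wang and R. J. Samworth. High dimensional change point estimation via sparse projection. *Journal of the Royal Statistical Society Series B*, 80(1):57–83, 2018.

B. Yu. Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22(1):94–116, 1994.

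## A THE TWO NOISE BOUNDS

### A.1 Matrix noise

We use matrix Bernstein (Tropp, 2012, Theorem 6.1, applied to both signs). If $Z_j$ are independent centered symmetric matrices of order $p$, with $\|Z_j\|_{\mathrm{op}}\le M$ and $\|\sum_j\mathbb EZ_j^2\|_{\mathrm{op}}\le v$, then

$$
\mathbb P\Big\{\Big\|\sum_jZ_j\Big\|_{\mathrm{op}}\ge x\Big\}\le2p\exp\Big(-\frac{x^2}{2v+2Mx/3}\Big),\qquad x>0.
$$

*Proof of Proposition 3.1.* Orthonormality in (1) gives $\mathbb E_\mu H^2=(1+d/2)I_p$. Since $H^2\succeq0$ and $f_k\le L$,

$$
\mathbb E_{f_k}(H-\mathbb E_{f_k}H)^2\preceq\mathbb E_{f_k}H^2\preceq L(1+d/2)I_p.
$$

Bounding each entry gives $\|H\|_{\mathrm F}^2\le1+8d+\frac92d(d-1)\le9d^2$, so $\|H-\mathbb E_{f_k}H\|_{\mathrm{op}}\le6d$.

Because $w^t$ is a unit vector, matrix Bernstein applies to each centered CUSUM with $v=L(1+d/2)$ and $M=6d\,w_{\mathcal G}$. At $x=\sqrt{2v\ell}+2M\ell/3=\lambda$, the tail is at most $2p\exp(-\ell)=\delta_1/|\mathcal G|$. A union bound and (4) finish the proof. □

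### A.2 Scalar noise

*Proof of Proposition 3.2.* We first give Bonami's even-moment argument. Let $q\ge2$ be even and let $\sigma$ be a uniform random sign. Since

$$
\binom q{2j}\Big/\binom{q/2}j=\prod_{i=1}^j\frac{q-2i+1}{2i-1}\le(q-1)^j,
$$

the binomial theorem gives $\mathbb E(x+\sigma y)^q\le(x^2+(q-1)y^2)^{q/2}$. For bounded $F,G$ jointly independent of $\sigma$, the triangle inequality in $L^{q/2}$ then gives

$$
\|F+\sigma G\|_q^2\le\|F\|_q^2+(q-1)\|G\|_q^2.
$$

Applying this to one sign at a time, a polynomial $P=\sum_Sc_S\prod_{i\in S}\sigma_i$ in finitely many independent signs satisfies $\|P\|_q^2\le\sum_S(q-1)^{|S|}c_S^2$. If its degree is at most two, then $\|P\|_q\le(q-1)\|P\|_2$.

Under $\mu$, the coordinates can be written $x_j=\sum_{i\ge1}2^{-i}\sigma_{ji}$ with independent signs. Truncating these series makes $g_V$ a polynomial of degree at most two in finitely many signs. By bounded convergence, the same inequality holds for $g_V$ itself, and $\|g_V\|_{L^2(\mu)}=1$ by (1). Rounding odd exponents up, we obtain $\|g_V\|_{L^q(\mu)}\le q$ for every integer $q\ge2$. Hence

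$$
\mathbb E|\xi|^q\le2^q\,\mathbb E_f|g_V|^q\le L(2q)^q\le L\,6^q\,q!.
$$

For $|u|<1/6$, the exponential series and $\mathbb E\xi=0$ give $\mathbb E\exp(u\xi)\le1+36Lu^2/(1-6|u|)$, which implies (7). □

## B THE PILOT STAGE

*Proof of Lemma 3.3.* Work on $\mathcal E$, and recall that $\tau=6\varepsilon$.

*The score inequality.* The weights $w^t$ sum to zero. A scanned interval that covers no change therefore has $S_I\le\varepsilon$, so every active interval covers a change.

Suppose a scanned interval $I$ covers only $b_k$. By (2), the mean of $H(X_{2j-1})$ on $I$ is a constant matrix plus $a_I(b_k)\,w_j^{b_k}D_k$. Thus

$$
\mathbb E\widehat A_I(t)=(w^t\cdot w^{b_k})\,a_I(b_k)\,D_k.
$$

The factor $w^t\cdot w^{b_k}$ is the correlation between the indicators of two nested sets, so it lies in $[0,1]$. Writing $x_+=\max(x,0)$, we get

$$
a_I(b_k)\,\kappa_k-\varepsilon\ \le\ S_I\ \le\ a_I(b_k)\,\langle D_k,\widehat V_I\rangle_++\varepsilon.
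\tag{10}
$$

The upper bound comes from evaluating (3) at its maximizer. The lower bound requires $b_k$ to be central, and comes from taking $t=b_k$ and $V=D_k/\kappa_k$.

*The count.* Since $m\le\Delta_U/2$, some seeded length $h_*$ lies in $(\Delta_U/4,\Delta_U/2]$. The central halves of the intervals $(ih_*/2,\,ih_*/2+h_*]$, $i\in\mathbb Z$, fill the line. So $b_k$ is central in one of them, say $W_k$. This interval lies between $b_{k-1}$ and $b_{k+1}$, so it is seeded and covers only $b_k$. By (8),

$$
a_{W_k}(b_k)^2\kappa_k^2\ge\frac{3h_*}{16}\kappa^2>\frac{3\cdot1046}{64}\,\varepsilon^2>49\varepsilon^2.
$$

Hence $W_k$ is active by (10).

Some selected interval meets $W_k$, since otherwise the selection would not have stopped. Let $I_k$ be the first one. Its length is at most $h_*$, because $W_k$ was still available when $I_k$ was chosen. Every change covered by $I_k$ is therefore at distance less than $2h_*\le\Delta_U$ from $b_k$. As $I_k$ is active, it covers $b_k$ and no other change.

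Any further selected interval would cover some $b_k$ and so meet $I_k$, contrary to disjointness. The selected intervals are thus exactly $I_1,\dots,I_K$. Write $I_k=(s,s+h]$. Both endpoints of its expansion $J$ are at distance less than $2h\le\Delta_U$ from $b_k$, which proves (9).

*The direction.* Since $a_{I_k}(b_k)\le\sqrt h/2$, the upper bound in (10) gives

$$
6\varepsilon<S_{I_k}\le\tfrac12\sqrt h\,\kappa_k+\varepsilon,
$$

so $\sqrt h\,\kappa_k>10\varepsilon$. By (9), $J$ is scanned and covers only $b_k$. This change lies in the middle third of $J$, so it is central and $a_J(b_k)\kappa_k\ge\sqrt{2h/3}\,\kappa_k>8\varepsilon$. Comparing the two sides of (10) on $J$ yields

$$
\langle D_k,\widehat V_J\rangle_+\ge\kappa_k-\frac{2\varepsilon}{a_J(b_k)}>\frac34\kappa_k.\qquad\square
$$

## C THE SCALAR STAGE AND THE PROBABILITY GUARANTEE

### C.1 The scalar fit

*Proof of Lemma 3.4.* If $h\le R$, there is nothing to prove, since $b$ and $\widehat b$ both lie in $[s,s+h]$. Assume $h>R$.

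For independent $\zeta_1,\zeta_2,\dots$ satisfying (7), any $a>0$, and any integer $N\ge1$,

$$
\mathbb P\Big\{\frac{\zeta_1+\dots+\zeta_i}{i}\ge a\ \text{ for some }i\ge N\Big\}\le\exp\Big(-\frac N{2t_a}\Big).
\tag{11}
$$

Indeed, at $u=a/(\nu^2+Ba)$, inequality (7) reads $\mathbb E\exp(u\zeta_j)\le\exp(ua/2)$. So $\exp\{u\sum_{j\le i}(\zeta_j-a/2)\}$ is a nonnegative supermartingale starting at one. On the event in (11), it reaches $\exp(Nua/2)=\exp(N/(2t_a))$. Ville's inequality (Ville, 1939) says that such a process reaches a level $y>0$ with probability at most $1/y$, which proves (11).

Adding a constant to all $Y_j$ does not change $Q$, so take the two means to be $0$ and $\gamma$. Put $c=(\widehat\mu_L+\widehat\mu_R)/2$, and consider the following statements:

1. The average of $Y_j$ over $(t,b]$ is below $\gamma/4$ whenever $s\le t\le b-R$.
2. The average of $Y_j$ over $(b,t]$ is above $3\gamma/4$ whenever $b+R\le t\le s+h$.
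3. The anchors satisfy $c>\gamma/4$, $c<3\gamma/4$, and $(\widehat\mu_R-\widehat\mu_L)/2>\gamma/4$.

Apply (11) with $a=\gamma/4$, noting that (7) is unaffected by a change of sign. Reading the observations outward from $b$, statements 1 and 2 each fail with probability at most $\rho$. Both $c$ and $(\widehat\mu_R-\widehat\mu_L)/2$ equal $\gamma/2$ plus an average of $2h>2R$ independent signed errors. Each inequality in statement 3 therefore fails with probability at most $\rho^2$.

Suppose all three statements hold. Then $\widehat\mu_R>\widehat\mu_L$, the averages in statement 1 are below $c$, and those in statement 2 are above $c$. Summing the increments

$$
Q(j)-Q(j-1)=2(\widehat\mu_R-\widehat\mu_L)(Y_j-c)
$$

between $t$ and $b$ shows that $Q(t)>Q(b)$ for every candidate with $|t-b|\ge R$. □

### C.2 The localization theorem

*Proof of Theorem 3.5.* By Proposition 3.1, $\mathcal E$ fails with probability at most $\delta_1$. Condition on a pilot sample in $\mathcal E$. Lemma 3.3 gives $K$ fixed windows and directions, with $\gamma_k=\langle D_k,\widehat V_k\rangle\ge3\kappa_k/4$. The evaluation observations remain independent with their original laws.

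Since $b_i'\in\{b_i-1,b_i\}$ for every $i$, (9) shows that the $k$th expansion has only the evaluation change $b_k'$, and that $s\le b_k'\le s+h$. Lemma 3.4 applies with $\gamma=\gamma_k$ and $R=R_k$. Here

$$
t_{\gamma_k/4}\le(16/3)^2\,t_{\kappa_k}\le32\,t_{\kappa_k},
\qquad\text{so}\qquad
\rho\le\frac{\delta_2}{4K}\le\frac14.
$$

Thus $|\widehat b_k-b_k'|>R_k$ has conditional probability at most $2\rho+3\rho^2\le4\rho\le\delta_2/K$. Sum over $k$ and add $\delta_1$. Finally, $|2b_k'+1-\eta_k|\le1$, and clipping does not increase the error. □

### C.3 Spaced observations

*Proof of Corollary 3.6.* Let $P_i$ be the joint law of the first $i$ retained observations, and let $\pi_i$ be the law of the $i$th. The total variation distance between $P_i$ and $P_{i-1}\otimes\pi_i$ is at most $\beta(g)$. By the triangle inequality, the law of the retained sequence is within $n\beta(g)\le\delta/4$ of $\bigotimes_i\pi_i$.

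Under this product law, Theorem 3.5 applies with $\delta_1=\delta/4$ and $\delta_2=\delta/2$. Under the true law, the correct count and all bounds $|\widehat b_k-b_k'|\le R_k$ therefore hold with probability at least $1-\delta$.

The $j$th evaluation observation has original time $1+(2j-1)g$, and exactly $b_k'$ of these times are at most $\eta_k$. Hence $|1+2gb_k'-\eta_k|\le g$, and $|\widetilde\eta_k-\eta_k|\le2gR_k+g$. □
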